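# Data-Adaptive Principal Component Analysis at Proportional Rank: The Bayes Risk for Rotation-Invariant Signals in Log-Concave or Self-Decomposable Noise

Claude

*Autonomous unpublished manuscript*

This article asks how much principal component analysis (PCA) can gain by adapting to non-Gaussian errors when the number of components is proportional to the dimension. The data are a signal matrix with uniformly distributed singular vectors and an arbitrary bounded spectrum, plus iid errors of finite variance. For log-concave or self-decomposable errors, which include many skewed and heavy-tailed laws, we find the limits of the Bayes risk and of the mutual information. They are determined by two scalar equations that match the Fisher information of the smoothed errors with the free Fisher information of the smoothed signal. The Bayes risk is approached arbitrarily closely by a pseudo data iteration that applies composite Huber scores alternately to entries and to singular values, and that needs to know only the error variance. For every non-Gaussian error law of finite variance, this iteration is asymptotically strictly better than PCA with any order-preserving shrinkage.

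**Key Words:** Bayes risk; Composite Huber function; Free Fisher information; Matrix denoising; Pseudo data; Skewed data.

## 1. INTRODUCTION

### 1.1 Background

Principal component analysis (PCA) estimates the signal $L$ in a $p\times n$ data matrix

$$X=L+Z \tag{1}$$

by truncating the singular value decomposition of $X$. Lim and Oh (2016) argued that this wastes information when the errors $Z$ are skewed or heavy-tailed. They replaced the square loss by a weighted sum of asymmetric Huber functions and chose the weights from the data. Their fit is computed by repeated PCA of pseudo data, which consist of the current fit plus a transform of its residuals. The proposal raises two questions: how much can adaptation gain, and which procedure gains the most?

The answers are known for small rank. Non-Gaussian errors then act like Gaussian errors whose variance is the reciprocal of their Fisher information, and one should apply the score function to each entry before PCA (Krzakala, Xu, and Zdeborová 2016; Perry et al. 2018). Montanari, Ruan, and Yan (2018) showed that the score can be learned from the data. He et al. (2023) studied Huber PCA with a fixed number of factors.

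For rank proportional to the dimension, the theory has centered on Gaussian or rotation-invariant errors. In that case symmetry forces the Bayes rule to keep the singular vectors of $X$ (Bun et al. 2016; Troiani et al. 2022; Pourkamali, Barbier, and Macris 2024). Independent non-Gaussian errors destroy this symmetry. Kabashima et al. (2016) proposed a solution for general entrywise noise, but Maillard et al. (2022) argued that it omits terms that do not vanish. To our knowledge, the Bayes risk for a general spectrum has not been determined under any non-Gaussian iid error law.

### 1.2 Motivation and Main Idea

Proportional rank is a natural regime for the method of Lim and Oh, whose precipitation example keeps four components from twelve observations. In this regime each fitted entry has an error of order one, so the residuals do not have the law of the errors.

We assume that $L$ has uniformly distributed singular vectors and that the errors are iid with finite variance. For log-concave or self-decomposable errors, we prove that the Bayes risk per entry tends to $st/(s+t)$, where $(s,t)$ is the unique positive solution of

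$$J(s)=\frac1{s+t}=\Phi(t). \tag{2}$$

Here $J(s)$ is the Fisher information of an error plus Gaussian noise of variance $s$, and $\Phi(t)$ is the free Fisher information of the signal plus Gaussian noise of variance $t$.

The argument has three parts.

1. An entrywise transform with its linear part removed has the spectral behavior of Gaussian noise. A spectral transform with its linear part removed has Gaussian entries. Both facts survive any fixed number of alternations on the same data.
2. The function $t\Phi(t)$ is nondecreasing for every signal spectrum.
3. The resulting iteration bounds the mutual information from above when noise is added, and from below when side information is added. By part 2 and the assumption on the errors, the bounds coincide.

Several ideas are borrowed. Removal of the linear part is the principle of orthogonal and vector approximate message passing (Ma and Ping 2017; Rangan, Schniter, and Fletcher 2019), which Xue, Yuan, and Yang (2018) applied to robust PCA. The usual analysis of these methods needs a random sensing matrix, and (1) has none. Our diagrams are the graph matrices of Ahn, Medarametla, and Potechin (2016), used in the spirit of Jones and Pesenti (2024). Entrywise transforms of structured random matrices were studied by Benigni and Péché (2021) and Bernard and Hruza (2024). Part 3 adapts the area argument of Deshpande and Montanari (2014). The smoothed information $J(s)$ plays a similar role in high-dimensional regression (Bean et al. 2013).

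## 2. DATA-ADAPTIVE PCA AT PROPORTIONAL RANK

### 2.1 The Model and Two Fisher Informations

Transposing if necessary, let $p\le n$, and let $p/n\to\gamma\in(0,1]$. The following assumptions hold throughout.

**(M1)** The entries of $Z$ are independent copies of a variable $\zeta$ with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**(M2)** $L=\sqrt n\,U\operatorname{diag}(\ell_1,\dots,\ell_p)V^T$, where $U$ ($p\times p$) and $V$ ($n\times p$) are uniformly distributed with orthonormal columns, and $U,V,Z$ are independent. The numbers $\ell_1\ge\dots\ge\ell_p\ge0$ are nonrandom and bounded by a constant $\bar\ell$. Their empirical law tends to a law $\nu$ with $v=\int x^2\,d\nu>0$.

A signal of rank $\alpha p$ has $\nu(\{0\})\ge1-\alpha$. Full rank is also allowed.

Write $\langle A,A'\rangle=\operatorname{tr}(A^TA')/(np)$ and $\|A\|^2=\langle A,A\rangle$. For a scalar function $\psi$, the matrix $\psi(A)$ is defined entrywise. Let $\mathcal L$ be the class of odd Lipschitz functions. For $f\in\mathcal L$ and a singular value decomposition $Y=\sqrt n\sum_i y_iu_iv_i^T$, put

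$$f[Y]=\sqrt n\sum_i f(y_i)u_iv_i^T .$$

We call the $y_i$ the singular values of $Y$. The letters $N$ and $G$ denote a standard normal variable and a matrix of iid standard normal entries, independent of everything else.

Let $\zeta_s=\zeta+\sqrt sN$. For $s>0$, its Fisher information is

$$J(s)=\sup_{\psi\text{ Lipschitz}}\{2\,\mathbb E\psi'(\zeta_s)-\operatorname{Var}\psi(\zeta_s)\}. \tag{3}$$

Let $\nu_t$ be the limiting singular value law of $L+\sqrt tG$, which exists by Dozier and Silverstein (2007). The spectral counterparts of $\mathbb E\psi'$ and $J$ are

$$D_t(f)=(1-\gamma)\int\frac{f(x)}x\,d\nu_t(x)+\gamma\iint\frac{xf(x)-yf(y)}{x^2-y^2}\,d\nu_t(x)\,d\nu_t(y), \tag{4}$$

$$\Phi(t)=\sup_{f\in\mathcal L}\Big\{2D_t(f)-\int f^2\,d\nu_t\Big\}. \tag{5}$$

The latter is a rectangular form of the free Fisher information of Voiculescu (1993). Define

$$a(s)=\frac1{J(s)}-s,\qquad b(t)=\frac1{\Phi(t)}-t,\qquad m(t)=t-t^2\Phi(t),\qquad m(0)=0 .$$

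It is classical that $a$ is continuous and nondecreasing, with $0<a\le\sigma^2$.

**Proposition 1.** *Let $t>0$.*

*(a) The law $\nu_t$ has a bounded density $\rho_t$, and*

$$\Phi(t)=\frac{\pi^2\gamma^2}3\int\rho_t^3\,dx+(1-\gamma)^2\int x^{-2}\rho_t\,dx,$$

*where the second term is omitted if $\gamma=1$.*

*(b) $\mathbb E\|L-\mathbb E(L\mid L+\sqrt tG)\|^2\to m(t)$.*

*(c) The function $t\Phi(t)$ is nondecreasing. The function $b$ is continuous and nondecreasing, with $0<b\le v$.*

The Gaussian risk formula in (a) and (b) is due to Troiani et al. (2022). We include a proof because the same argument gives (c). All proofs are in the supplementary materials. Note that

$$1/m(t)=1/t+1/b(t), \tag{6}$$

so $m$ is strictly increasing.

### 2.2 Pseudo Data at Proportional Rank

Take Lipschitz functions $\psi_0,\psi_1,\dots$ and functions $f_0,f_1,\dots\in\mathcal L$. Starting from $C_0=0$ and $s_0=v$, define pseudo data $Y_k$ and corrected fits $C_k$ by

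$$Y_k=C_k+\frac{\psi_k(X-C_k)-\mathbb E\psi_k(\zeta_{s_k})}{\mathbb E\psi_k'(\zeta_{s_k})},\qquad t_k=\frac{\operatorname{Var}\psi_k(\zeta_{s_k})}{\{\mathbb E\psi_k'(\zeta_{s_k})\}^2}-s_k, \tag{7}$$

$$C_{k+1}=Y_k-\frac{f_k[Y_k]}{D_{t_k}(f_k)},\qquad s_{k+1}=\frac{\int f_k^2\,d\nu_{t_k}}{D_{t_k}(f_k)^2}-t_k . \tag{8}$$

We assume that the denominators are nonzero. By (3) and (5), $t_k\ge a(s_k)>0$ and $s_{k+1}\ge b(t_k)>0$.

**Theorem 1.** *Assume (M1) and (M2). For each fixed $k$, the following limits hold in probability.*

*(a) The empirical law of the pairs $(Z_{ij},(C_k-L)_{ij})$ tends to the law of $(\zeta,\sqrt{s_k}N)$, and its second moments converge accordingly.*

*(b) The empirical singular value law of $Y_k$ tends to $\nu_{t_k}$. For every $g\in\mathcal L$, the losses $\|g[Y_k]-L\|^2$ and $\|g[L+\sqrt{t_k}G]-L\|^2$ tend to the same constant.*

Thus shrinking the singular values of the pseudo data is as accurate as doing so for data with Gaussian errors of variance $t_k$. Nearly optimal functions in (3) and (5) bring the recursion arbitrarily close to

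$$s_0=v,\qquad t_k=a(s_k),\qquad s_{k+1}=b(t_k). \tag{9}$$

Since $a$ and $b$ are nondecreasing and $b\le v$, both sequences in (9) are nonincreasing. Denote their limits by $s_*$ and $t_*$.

### 2.3 The Bayes Risk

Let $h(s)$ be the differential entropy of $\zeta_s$.

**Condition A.** The variable $\zeta$ has a density with finite entropy $h(0)$, and $sJ(s)$ is strictly increasing on $(0,\infty)$.

Recall that $\zeta$ is self-decomposable if, for every $c\in(0,1)$, it has the law of $c\zeta$ plus an independent variable.

**Proposition 2.** *Under (M1), Condition A holds if $\zeta$ is log-concave or self-decomposable.*

The first class contains the skew-normal and asymmetric Laplace laws, and every density proportional to $e^{-\rho}$ with $\rho$ a composite asymmetric Huber function. The second contains the gamma, lognormal, Pareto and Student $t$ laws (Sato 1999). Each law is to be centered, and its variance must be finite.

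**Theorem 2.** *Assume (M1), (M2) and Condition A. Then $(s_*,t_*)$ is the unique positive solution of (2), and*

$$\lim_{n\to\infty}\mathbb E\|L-\mathbb E(L\mid X)\|^2=m(t_*)=\frac{s_*t_*}{s_*+t_*}.$$

*The mutual information satisfies*

$$\lim_{n\to\infty}\frac{I(L;X)}{np}=h(s_*)-h(0)+\frac12\int_{t_*}^\infty\frac{m(t)}{t^2}\,dt-\frac12\log\Big(1+\frac{s_*}{t_*}\Big). \tag{10}$$

No estimator has a smaller limiting risk, even if it knows the error law and the $\ell_i$.

## 3. PRACTICAL ALGORITHM

The optimal $\psi_k$ is the score of the residual law, and the optimal $f_k$ depends only on the spectrum of the pseudo data. Both can therefore be learned without deconvolution. We choose their weights by score matching, which Feng et al. (2024) used to select regression losses.

Let $\eta_1,\eta_2,\dots$ enumerate the Huber-type scores $x\mapsto\min\{\max(x,c),c'\}$ with rational $c<c'$, beginning with $(c,c')=(-1,1)$. Let $\bar\eta_j\in\mathcal L$ equal $\eta_j-\eta_j(0)$ on $[0,\infty)$. Fix an integer $K$. Given matrices $H_1,\dots,H_K$ and $d\in\mathbb R^K$, define the weights

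$$w=(\Sigma+K^{-1}I)^{-1}d,\qquad \Sigma_{jl}=\langle H_j,H_l\rangle. \tag{11}$$

Start from $C=0$, and repeat the following steps for $k=0,1,\dots$

1. Let $H_j$ be $\eta_j(X-C)$ minus its mean entry, and let $d_j$ be the mean entry of $\eta_j'(X-C)$. Compute (11) and form the pseudo data $Y=C+\sum_jw_jH_j/(w^Td)$.
2. Let $H_j=\bar\eta_j[Y]$. Let $d_j$ be (4) for $\bar\eta_j$, computed with $p/n$ and the empirical singular value law of $Y$, omitting terms with zero denominator. Compute (11) and put $F=\sum_jw_jH_j$.
3. Report $\hat L_{K,k}=Y-\hat tF$, where $\hat t=\|Y-C\|^2-\|X-C\|^2+\sigma^2$. Then replace $C$ by $Y-F/(w^Td)$.

If a denominator $w^Td$ vanishes, an event of probability tending to zero, report $0$. Each iteration requires one singular value decomposition. The variance $\sigma^2$ enters only through $\hat t$.

**Theorem 3.** *Assume (M1) and (M2). For fixed $K$ and $k$, the loss $\|\hat L_{K,k}-L\|^2$ tends in probability to a constant $R_{K,k}$, and*

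$$\lim_{k\to\infty}\lim_{K\to\infty}R_{K,k}=m(t_*).$$

*Under Condition A, this is the limiting Bayes risk.*

## 4. COMPARISON WITH ORDINARY PCA

An *order-preserving shrinkage* of $X$ keeps its singular vectors and replaces its singular values by nonnegative numbers in the same order. PCA with any number of components is an example.

**Corollary 1.** *Assume (M1) and (M2).*

*(a) Every order-preserving shrinkage of $X$, even one chosen with knowledge of $L$, has loss at least $m(\sigma^2)-o_P(1)$.*

*(b) If $\zeta$ is not normal, then $t_*<\sigma^2$ and $m(t_*)<m(\sigma^2)$.*

*(c) If $\zeta$ is not normal and Condition A holds, then $t_*>1/J(0)$, where $J(0)\le\infty$ is the Fisher information of $\zeta$.*

Hence adaptation helps for every non-normal law of finite variance. Under Condition A it helps strictly less than the small-rank theory would suggest.

Three special cases provide checks on (2). For normal errors, $t_*=\sigma^2$. If $\nu$ is the singular value law of $\sqrt vG$, then $\Phi(t)=1/(v+t)$ and the risk is $v-v^2J(v)$, the Bayes risk of one normal variable observed with error $\zeta$. Finally, as $v\to0$ we have $s_*\to0$ and $t_*\to1/J(0)$, which is the small-rank value.

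## 5. CONCLUDING REMARKS

For rotation-invariant signals and errors satisfying (M1) and Condition A, a corrected pseudo data iteration with data-driven composite Huber scores approaches the Bayes risk at proportional rank.

Some questions remain. Theorems 1 and 3 cover bimodal errors, but Condition A can fail for them. Equation (2) may then have several solutions, and we do not claim optimality. We have not treated fixed singular vectors, error laws that vary between observations, or the minimizer of the original criterion of Lim and Oh. The results are asymptotic and give no finite-sample choice of $K$ or $k$.

## SUPPLEMENTARY MATERIALS

We use the following standard facts (Stam 1959; Dembo, Cover, and Thomas 1991; Guo, Shamai, and Verdú 2005). Let $A$ be a square-integrable random vector, let $A_t=A+\sqrt tG$, and measure all quantities per coordinate. Write $\mathcal J$ for Fisher information.

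- **(F1)** The score of $A_t$ is $-t^{-1/2}\mathbb E(G\mid A_t)$. The Bayes risk for $A$ is $t-t^2\mathcal J(A_t)$.
- **(F2)** The entropy of $A_t$ has $t$-derivative $\mathcal J(A_t)/2$. The $\lambda$-derivative of $I(A;A_{1/\lambda})$ is half the Bayes risk.
- **(F3)** The function $1/\mathcal J(A_t)-t$ is nondecreasing and is at most the second moment of $A$.

We also use the inequality $\|f[A]-f[A']\|\le\operatorname{Lip}(f)\|A-A'\|$ for $f\in\mathcal L$. It follows from the corresponding Frobenius inequality for symmetric matrices, because

$$M(A)=n^{-1/2}\begin{pmatrix}0&A\\A^T&0\end{pmatrix}\quad\text{satisfies}\quad f(M(A))=M(f[A]).$$

### A. Diagrams

Let $\Gamma$ be an independent copy of $G$, and put $\omega_{ij}=(Z_{ij},\Gamma_{ij},G_{ij})$. Without changing the law of $L$, we take $U$ and $V$ to be the singular vectors of $\Gamma$, in decreasing order of singular values.

The seminorm of a sequence of random matrices is the square root of the limit superior of its expected mean squared entry. Closures refer to this seminorm, and $A\simeq A'$ means that $A-A'$ has seminorm zero.

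A *diagram* $D$ is a finite simple bipartite graph whose vertices have row or column type. Two vertices are designated as the first and second *terminals*, and the others are *inner*. Each edge $e$ carries a function $\phi_e$ of $\omega$ with mean zero and all moments finite. Put $n_u=p$ for a row vertex $u$ and $n_u=n$ for a column vertex. Regarding row and column indices as disjoint sets, define

$$D(x,y)=\prod_{u\text{ inner}}n_u^{-1/2}\sum_{\kappa}\prod_e\phi_e(\omega_{\kappa(e)}).$$

The sum runs over injective type-preserving labelings $\kappa$ that send the terminals to $x$ and $y$. In particular, $D(x,x)=0$.

A *network* is a diagram in which every vertex lies on a simple path between the terminals. A *block* is a network with terminals of opposite types in which no inner vertex lies on all such paths. The *series composition* $D*D'$ identifies the second terminal of $D$ with the first terminal of $D'$ and makes this vertex inner. The *parallel composition* identifies both pairs of terminals. Both operations extend multilinearly.

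A *chain* is a series composition of at least two blocks. Its inner vertices form a connected graph, and its terminals are not adjacent. A single edge is a block. So is a parallel composition of two or more row-to-column pieces, all of them chains except for at most one single edge.

For networks, put

$$\langle D,D'\rangle_\infty=\sum_\pi\prod_e\mathbb E\,\phi_e\phi'_{\pi(e)},$$

where $\pi$ runs over the isomorphisms that preserve types and terminals.

**Lemma 1.**

*(a) If $D$ has no isolated inner vertex, every moment of $D(x,y)$ is bounded in $n$. For networks and $x\ne y$, $\mathbb ED(x,y)D'(x,y)\to\langle D,D'\rangle_\infty$. The mean entry of a network tends to $0$ in $L^2$.*

*(b) For row-to-column networks, $\langle D,D'\rangle\to\langle D,D'\rangle_\infty$ in $L^1$. Let $W$ be a finite linear combination of row-to-column chains, let $c=\langle W,W\rangle_\infty$, and let $W^{(k)}$ be its $k$-fold parallel composition, with $W^{(0)}_{ij}=1$. Then*

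$$W_{ij}W^{(k)}_{ij}-W^{(k+1)}_{ij}-kc\,W^{(k-1)}_{ij}\to0\quad\text{in }L^2. \tag{12}$$

*(c) Let $B$ be a block with terminals $x,z$, and let $D=D_1*\dots*D_k$ be a composition of blocks with terminals $z,y$. Put $D^-=D_2*\dots*D_k$, or $D^-=\sqrt{n_x}\,I$ if $k=1$. Then the matrix product satisfies*

$$n_z^{-1/2}BD\simeq B*D+(n_z/n_x)^{1/2}\langle B^T,D_1\rangle_\infty D^-. \tag{13}$$

*Proof.* (a) A product of labeled copies has mean zero unless each variable $\omega_{ij}$ that occurs in it occurs at least twice. Each inner label must then occur at least twice, which gives the moment bound. For two networks, the two labelings must have the same image, so they differ by an isomorphism. This gives the covariance. It also shows that the mean entry has variance $O(n^{-2})$.

For (b) and (c), we multiply two diagrams as follows. Sort the pairs of labelings according to which vertices receive equal labels, and merge each such pair of vertices. A common edge carries

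$$\phi\phi'=\mathbb E\phi\phi'+(\phi\phi'-\mathbb E\phi\phi').$$

After expansion, it is either erased, leaving a constant factor, or kept with a centered function.

Call an inner vertex of the merged graph *dead* if all its edges are erased. A dead vertex belongs to both diagrams and has the same neighbors in both. Summing over its label gives a factor $n_u(1+o(1))$. Call a merged pair *live* if it is not dead and at least one member is an inner vertex of its own diagram.

Deleting the dead vertices leaves a diagram to which the moment bound in (a) applies. Comparing normalizations, a dead pair of inner vertices contributes $1+o(1)$ to the coefficient of this diagram. A live pair contributes $n_u^{-1/2}$. The number of terms is finite.

(b) In an entrywise product, only terms without live pairs survive. Every inner neighbor of a dead vertex is then dead. Thus the merged inner vertices form whole connected components of the two interiors, matched isomorphically together with their edges to the terminals. What remains is a network or has no edges. The terms without edges sum to $\langle D,D'\rangle_\infty+o(1)$, so averaging over entries and using (a) gives the first claim.

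The interior of a chain is connected. In (12), it is therefore either left unmatched or matched with one of the $k$ parallel chains. These cases give the two subtracted terms.

(c) The common vertex $z$ becomes inner. It contributes $n_z^{1/2}(1+o(1))$ if it is dead, and $1$ otherwise. First let the labels of $x$ and $y$ differ.

Suppose that $z$ is not dead. A surviving term has no live pair. If some vertex were dead, we could follow a path in $B$ from it to $x$ that avoids $z$. The first vertex on the path that is not dead would be live, a contradiction. So nothing besides $z$ is merged, and the term is $B*D$.

Suppose that $z$ is dead. On every path in $B$ from $z$ to $x$, the first vertex that is not dead is live. A surviving term therefore has exactly one live pair, which lies on every such path. Since $B$ is a block, this pair consists of $x$ and an inner vertex $u$ of $D$. All other vertices of $B$ lie on simple paths from $z$ to $x$, so they are dead. They have the same neighbors in $D$ as in $B$. Hence $u$ separates them from the rest of $D$, and $B^T$ is matched isomorphically with $D_1$, with all edges erased. Summing over these isomorphisms gives the last term of (13) for $k\ge2$. For $k=1$ no such $u$ exists.

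Diagonal entries form a fraction $O(1/n)$ of all entries, so only terms of order $n^{1/2}$ matter there. Such a term has $z$ dead and no live pair. The same path argument, applied in both diagrams, shows that it matches $B^T$ with all of $D$. This forces $k=1$ and gives $n_z^{1/2}\langle B^T,D_1\rangle_\infty I$. ∎

Let $\mathcal B$ and $\mathcal C$ be the closed linear spans of the row-to-column blocks and chains, respectively. By Lemma 1 and approximation, for $A,A'\in\mathcal B+\mathcal C$ the product $\langle A,A'\rangle$ tends in $L^1$ to a constant $\langle A,A'\rangle_\infty$, and the mean entry of $A$ tends to $0$. Orthogonality below refers to this limit, and we call $\langle A,A\rangle_\infty$ the *variance* of $A$. The spaces $\mathcal B$ and $\mathcal C$ are orthogonal, and $Z,\Gamma,G\in\mathcal B$.

### B. Entrywise and Spectral Transforms

**Lemma 2.** *Let $W\in\mathcal C$ have variance $c$. The empirical law of $(\omega_{ij},W_{ij})$ tends in probability, with its second moments, to the law of $(\omega,\sqrt cN)$. If $F$ is Lipschitz, then*

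$$\big(F(\omega_{ij},W_{ij})-\mu-\beta W_{ij}\big)_{ij}\in\mathcal B,$$

*where $\mu=\mathbb EF(\omega,\sqrt cN)$ and $\beta=c^{-1/2}\mathbb E\{NF(\omega,\sqrt cN)\}$, with $\beta=0$ if $c=0$.*

*Proof.* The case $c=0$ is immediate. For the second claim with $c>0$, the Lipschitz property lets us assume that $W$ is a finite combination of chains with variance $c$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials for variance $c$. They obey the recurrence in (12). The error in (12) is bounded in every $L^r$, so it tends to zero in every $L^r$. By induction, so does $\mathrm{He}_k(W_{ij})-W^{(k)}_{ij}$. Since $\mathbb EW_{ij}^{(k)}=0$ for $k\ge1$, the moments of $W_{ij}$ tend to those of $\sqrt cN$. Moreover, $W_{ij}$ is independent of $\omega_{ij}$, because the terminals of a chain are not adjacent.

Approximate $F(\omega,x)-\mu-\beta x$, in $L^2$ of the limit law, by a finite sum $\sum_k\phi_k(\omega)\mathrm{He}_k(x)$ with bounded $\phi_k$ and $\mathbb E\phi_0=\mathbb E\phi_1=0$. By the preceding paragraph, the mean squared approximation error at $(\omega_{ij},W_{ij})$ tends to its value under the limit law. Each matrix $(\phi_k(\omega_{ij})W_{ij}^{(k)})$ is a combination of blocks. This proves the second claim.

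It follows that the mean of the entries $F(\omega_{ij},W_{ij})$ tends to $\mu$ for every Lipschitz $F$. Together with $\|W\|^2\to c$ and the law of large numbers for $\omega$, this proves the first claim. ∎

**Lemma 3.** *We have $L\in\mathbb R\Gamma+\mathcal C$. Let $\Delta\in\mathcal B$ be orthogonal to $\Gamma$ and have variance $t>0$. Let $Y=L+\Delta$ and $f\in\mathcal L$. Then*

$$f[Y]\in\mathbb R\Gamma+\mathbb R\Delta+\mathcal C,$$

*and the limits of $\|f[Y]\|^2$ and $\langle f[Y],\Delta\rangle$ are the same as for $\Delta=\sqrt tG$.*

*Proof.* The Marchenko–Pastur singular value law has no atoms. Comparing quantile functions, we can therefore approximate $L$ by $g[\Gamma]$ with $g\in\mathcal L$ of compact support. The assertions pass to limits by the Lipschitz inequality. Hence we may assume that $L=g[\Gamma]$ and $\Delta=\sqrt tB_2$, where $B_1=\Gamma$ and $B_2$ are orthonormal finite combinations of blocks.

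For a word $\alpha=j_1\cdots j_k$ in the letters $1,2$, let $S_\alpha$ be the series composition of $B_{j_1},\dots,B_{j_k}$, transposed alternately so that the last terminal has column type. Put $S_\emptyset=\sqrt nI_n$. Divide $S_\alpha$ by the square root of its number of entries. Place the result in the upper $p$ rows of a $(p+n)\times n$ zero matrix if $k$ is odd, and in the lower $n$ rows if $k$ is even. Call this matrix $\Lambda e_\alpha$.

An isomorphism of chains is a sequence of isomorphisms of their blocks. By Lemma 1(a), the matrices $\Lambda e_\alpha$ are therefore asymptotically orthonormal for the expected Frobenius product. Let $\mathcal F$ be the Hilbert space with orthonormal basis $(e_\alpha)$. Then $\Lambda$ extends to an isometry from $\mathcal F$ into the complete space of matrix sequences with seminorm $\limsup(\mathbb E\|\cdot\|_F^2)^{1/2}$, modulo null sequences. We complexify both spaces.

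Put $c_k=\sqrt\gamma$ for odd $k$ and $c_k=1$ for even $k$. Define bounded self-adjoint operators by

$$T_je_\alpha=c_{|\alpha|+1}e_{j\alpha}+c_{|\alpha|}\mathbf 1\{\alpha\text{ begins with }j\}\,e_{\alpha^-},$$

where $\alpha^-$ is $\alpha$ without its first letter. Say that a sequence $M$ of random symmetric matrices *represents* a bounded self-adjoint operator $T$ if $M\Lambda e_\alpha=\Lambda Te_\alpha$ modulo null sequences, for every $\alpha$. By (13), $M(B_j)$ represents $T_j$.

Suppose that $M$ represents $T$, and let $z$ be nonreal. The resolvent of $M$ has norm at most $1/|\operatorname{Im}z|$. For a finite combination $e$ of basis vectors, we thus have $(M-z)^{-1}\Lambda(T-z)e=\Lambda e$. The vectors $(T-z)e$ are dense, so

$$(M-z)^{-1}\Lambda=\Lambda(T-z)^{-1}.$$

By the Stone–Weierstrass theorem, $\varphi(M)\Lambda=\Lambda\varphi(T)$ for every continuous $\varphi$ vanishing at infinity.

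It follows that $M(L)$ represents $g(T_1)$, and hence that $M(Y)$ represents $T=g(T_1)+\sqrt tT_2$. Take $\varphi$ of compact support and equal to the identity on the spectrum of $T$. Then $\{M(Y)-\varphi(M(Y))\}\Lambda e_\emptyset$ is null. So the singular values of $Y$ outside a fixed compact set contribute $o(1)$ to $\mathbb E\|Y\|^2$, and we may assume that $f$ has compact support. We obtain

$$n^{-1}\binom{f[Y]}{0}=f(M(Y))\Lambda e_\emptyset=\Lambda f(T)e_\emptyset .$$

Since $f$ and $g$ are odd, $f(T)e_\emptyset$ involves only words of odd length. The words of length one give $\Gamma$ and $\Delta$, and longer words give chains. The vector $f(T)e_\emptyset$ does not depend on $B_2$, so the two limits are the same as for $B_2=G$. The claim about $L$ follows in the same way from $g(T_1)e_\emptyset$. ∎

### C. Proof of Proposition 1

*Expansion of the spectrum.* Let $Y=\theta L+G$ with $\theta>0$. Since $\|L\|$ is nonrandom, $\mathbb E(L\mid Y)$ is $\theta^{-1}$ times the gradient at $Y$ of

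$$A\mapsto\log\mathbb E\exp\{\theta\operatorname{tr}(L^TA)\}.$$

This function is convex and invariant under left and right orthogonal transformations. Its gradient has the singular vectors of $Y$, and its coefficients are the partial derivatives of a convex function of the singular values that is invariant under permutations and sign changes (Lewis 1995). Consequently,

$$\mathbb E(L\mid Y)=\sqrt n\sum_i\beta_iu_iv_i^T,\qquad\beta_1\ge\dots\ge\beta_p\ge0. \tag{14}$$

The singular value $y_i$ is Lipschitz in $\theta$, with derivative $u_i^TLv_i/\sqrt n$ almost surely. Hence $d\,\mathbb Ey_i/d\theta=\mathbb E\beta_i$.

Let $Q_\theta$ be the quantile function of the limiting singular value law of $\theta L+G$. Integrating in $\theta$ and letting $n\to\infty$, we find that

$$Q_{\theta'}-Q_\theta\ \text{ is nonnegative and nondecreasing whenever }\ \theta'>\theta\ge0. \tag{15}$$

The law with quantile function $Q_0$ has a bounded density and is supported in $[1-\sqrt\gamma,1+\sqrt\gamma]$. By (15), the compactly supported law $\nu_t$ also has a bounded density. Its support avoids $0$ if $\gamma<1$.

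*Part (a).* Let $\tilde\rho(x)=\rho_t(|x|)/2$ and $H(x)=\text{p.v.}\int\tilde\rho(y)(x-y)^{-1}dy$. For odd $f$, the double integral in (4) equals

$$\iint\frac{f(x)-f(y)}{x-y}\tilde\rho(x)\tilde\rho(y)\,dx\,dy=2\int fH\tilde\rho .$$

So $D_t(f)=\int f\xi\,d\nu_t$, where $\xi(x)=(1-\gamma)/x+2\gamma H(x)$ lies in $L^2(\nu_t)$. Since $\mathcal L$ is dense in this space, $\Phi(t)=\int\xi^2d\nu_t$.

When $\gamma<1$, the last display with $f(x)=1/x$ on the support gives $2\int x^{-1}H\tilde\rho=-(\int x^{-1}\tilde\rho)^2=0$. Thus the cross term in $\int\xi^2d\nu_t$ vanishes. The identity $\int H^2\tilde\rho=(\pi^2/3)\int\tilde\rho^3$ (Voiculescu 1993) completes the proof of (a).

*Part (b).* For continuously differentiable $f$, the divergence of $Y\mapsto f[Y]$ at a matrix with distinct positive singular values is

$$\sum_if'(y_i)+(n-p)\sum_i\frac{f(y_i)}{y_i}+\sum_{i\ne j}\frac{y_if(y_i)-y_jf(y_j)}{y_i^2-y_j^2}$$

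(Candès, Sing-Long, and Trzasko 2013). Gaussian integration by parts gives $\mathbb E\langle f[L+\sqrt tG],\sqrt tG\rangle\to tD_t(f)$. Uniform approximation extends this to all $f\in\mathcal L$.

Now let $Y=L+\Delta$ be as in Lemma 3. That lemma yields

$$\langle f[Y],\Delta\rangle\to tD_t(f),\qquad\|f[Y]\|^2\to\int f^2d\nu_t,\qquad f[Y]-D_t(f)\Delta\in\mathbb R\Gamma+\mathcal C . \tag{16}$$

In particular, the singular value law of $Y$ tends to $\nu_t$, and

$$\|Y-tf[Y]-L\|^2\to t-t^2\Big\{2D_t(f)-\int f^2d\nu_t\Big\}\quad\text{in }L^1. \tag{17}$$

The infimum of the right side over $f$ is $m(t)$.

We claim that, uniformly over order-preserving shrinkages $\tilde L$ of $Y$,

$$\|\tilde L-L\|^2\ge m(t)-o_P(1). \tag{18}$$

Since $|u_i^TLv_i|\le\bar\ell\sqrt n$, truncating the new singular values at $\bar\ell$ does not increase the loss. The monotone functions from $(0,1)$ to $[0,\bar\ell]$ form a totally bounded subset of $L^2(0,1)$. Because $\nu_t$ has no atoms, each of them is approximated by $g\circ Q$ for some $g\in\mathcal L$, where $Q$ is the quantile function of $\nu_t$. For each $\varepsilon>0$ there is therefore a finite family in $\mathcal L$ such that, with probability tending to one, every truncated shrinkage is within $\varepsilon$ of $g[Y]$ for some member $g$. Applying (17) with $f(x)=\{x-g(x)\}/t$ proves (18).

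For $\Delta=\sqrt tG$, the Bayes rule is order-preserving by (14). So (17) and (18) prove (b).

*Part (c).* With $\theta=t^{-1/2}$, a change of variables in (a) gives

$$t\Phi(t)=\frac{\pi^2\gamma^2}3\int_0^1(Q_\theta')^{-2}+(1-\gamma)^2\int_0^1Q_\theta^{-2},$$

where $Q_\theta'$ is the almost everywhere derivative. By (15), this is nonincreasing in $\theta$, hence nondecreasing in $t$.

Part (b), (F1) and (F3) show that $b$ is nondecreasing and that $0\le b\le v$. Since $b(t)/t$ is nonincreasing, $b$ is continuous.

It remains to prove $m(t)>0$, which is equivalent to $b(t)>0$. Let $Y=L+\sqrt tG$ and $\hat L=\mathbb E(L\mid Y)$. By (14), $\hat LY^T$ is symmetric, so

$$\sqrt t\,(LG^T-GL^T)=(L-\hat L)Y^T-Y(L-\hat L)^T .$$

The left side has expected squared Frobenius norm $2t(p-1)\|L\|_F^2$. Bounding the right side through the operator norm of $Y$ and taking limits, we get $2t\gamma v\le4(\bar\ell+2\sqrt t)^2m(t)$. ∎

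### D. Proofs of Theorems 1 and 3 and Corollary 1

*Proof of Theorem 1.* We state the two steps in a form that will be used again.

**Entrywise step.** Suppose that $W=C-L\in\mathbb R\Gamma+\mathbb RG+\mathcal C$ has variance $s>0$. Apply Lemma 2 to its component in $\mathcal C$. In the limiting empirical law, the entries of $\Gamma$, of $G$ and of this component are independent normal variables, independent of $\zeta$. Consider

$$\Delta=W+\frac{\psi(Z-W)-\mathbb E\psi(\zeta_s)}{\mathbb E\psi'(\zeta_s)} .$$

Under the limit law, its entry has mean zero, and its derivative with respect to $W$ has mean zero. By Gaussian integration by parts, it is uncorrelated with all three normal variables. Lemma 2 now shows that $\Delta\in\mathcal B$, that $\Delta$ is orthogonal to $\Gamma$ and $G$, and that its variance is

$$\operatorname{Var}\psi(\zeta_s)/\{\mathbb E\psi'(\zeta_s)\}^2-s.$$

If $W\in\mathbb R\Gamma+\mathcal C$, the argument also applies with $Z+\sqrt uG$ and $\zeta_{s+u}$ in place of $Z$ and $\zeta_s$. Only the orthogonality to $G$ is lost.

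**Spectral step.** Suppose that $\Delta=Y-L\in\mathcal B$ is orthogonal to $\Gamma$ and has variance $t>0$. By (16), the matrix $\Delta-f[Y]/D_t(f)$ belongs to $\mathbb R\Gamma+\mathcal C$ and has variance $\int f^2d\nu_t/D_t(f)^2-t$.

By Lemma 3, $C_0-L\in\mathbb R\Gamma+\mathcal C$, with variance $v$. We can therefore alternate the two steps. Part (a) follows from Lemma 2, and part (b) from (16) and (17). ∎

*Proof of Theorem 3.* Fix $K$. Consider (7) and (8) with $\psi_k=\sum_jw_j\eta_j$ and $f_k=\sum_jw_j\bar\eta_j$, where the two weight vectors are obtained from (11) under the limit laws. In both steps $d_1>0$, so the denominators are positive.

By induction, the iterates of the algorithm differ from these iterates by $o_P(1)$ in $\|\cdot\|$. Indeed, such a perturbation changes neither the limiting law of the entries nor that of the singular values. These laws have densities, and $\Sigma$ and $d$ are formed from integrals of bounded, almost everywhere continuous functions. Hence the weights converge in probability. The Lipschitz inequalities complete the induction.

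We have $\|Y-C\|^2\to s_k+t_k$ and $\|X-C\|^2\to\sigma^2+s_k$, so $\hat t\to t_k$. Thus $R_{K,k}$ is the right side of (17) with $t=t_k$ and $f=f_k$.

Now let $K\to\infty$, and suppose that the variance $s^K$ entering an entrywise step tends to $s>0$. The weights maximize $2w^Td-w^T\Sigma w-|w|^2/K$, and the maximum is $A_K=w^Td=\mathbb E\psi'$. The normal equations and (3) give

$$\operatorname{Var}\psi\le A_K,\qquad A_K^2\le J(s^K)\operatorname{Var}\psi .$$

The $\eta_j$ and the constants span a dense subspace of $L^2$ of the law of $\zeta_s$. Comparing with fixed finite combinations, we get $\liminf A_K\ge J(s)$. So $A_K$ and $\operatorname{Var}\psi$ both tend to $J(s)$, and the output variance tends to $a(s)$.

The same argument applies to the spectral step, because $\Phi(t)$, $D_t(f)$ and $\int f^2d\nu_t$ are continuous in $t$. Hence $R_{K,k}\to m(t_k)$, with $t_k$ given by (9). Finally, $m(t_k)\to m(t_*)$. ∎

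*Proof of Corollary 1.* Part (a) is (18) with $\Delta=Z$. If $\zeta$ is not normal, neither is $\zeta_v$, so the Cramér–Rao inequality is strict. Thus $t_*\le a(v)<\sigma^2$, and (b) follows from (6). Under Condition A, Theorem 2 gives $s_*>0$. Part (c) is then Stam's inequality $1/J(s_*)\ge1/J(0)+s_*$, which is strict for non-normal $\zeta$. ∎

### E. Proof of Theorem 2

*Step 1: Two perturbations.* For $u,\lambda\ge0$, put

$$a_u(s)=a(s+u)+u,\qquad t_\lambda=\Big(\frac1t+\lambda\Big)^{-1},\qquad b_\lambda(t)=\Big(\frac1{b(t_\lambda)}+\lambda\Big)^{-1},\qquad\Theta=b_\lambda\circ a_u .$$

The map $\Theta$ is jointly continuous, nondecreasing in $s$ and $u$, nonincreasing in $\lambda$, and at most $v$.

By Condition A, $a(s)/s$ is strictly decreasing, and hence so is $a_u(s)/s$. By Proposition 1(c),

$$t/b_\lambda(t)=(1+\lambda t)\,t_\lambda/b(t_\lambda)+\lambda t$$

is nondecreasing in $t$. Therefore $\Theta(s)/s$ is strictly decreasing.

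We have $h(s)\downarrow h(0)$ as $s\downarrow0$, since convolution increases entropy and relative entropy with respect to a normal law is lower semicontinuous. By (F2) and the monotonicity of $J$,

$$sJ(s)\le2\{h(s)-h(0)\}\to0. \tag{19}$$

So $a(s)/s\to\infty$, and $\Theta(s)/s\to\infty$, as $s\downarrow0$.

It follows that $\Theta$ has a unique positive fixed point $s=s(u,\lambda)$, which attracts every positive starting value. It is continuous and monotone in each parameter, and so is $t=a_u(s)$. For $u=\lambda=0$, the fixed point equations are (2), and the solution is $(s_*,t_*)$.

Put $\iota(\lambda)=\frac12\int_0^\lambda m(1/x)\,dx$ and $r=1/t$, and define

$$P(s,r;u,\lambda)=h(s+u)+\iota(r+\lambda)-\iota(\lambda)-\tfrac12\log(1+sr).$$

At the fixed point, $J(s+u)=1/(s+t)$. By (6), we also have $1/m(t_\lambda)=r+1/s$. These identities say that $\partial_sP=\partial_rP=0$.

Let $P_*(u,\lambda)$ be the value of $P$ at the fixed point. Let $R(\lambda)$ be the value of $m(t_\lambda)$ there when $u=0$. The function $R$ is continuous, and $R(0)=m(t_*)$. The chain rule for continuous paths of bounded variation gives

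$$P_*(T,0)-P_*(0,0)=\frac12\int_0^TJ(s(u,0)+u)\,du, \tag{20}$$

$$P_*(0,0)-P_*(0,T)=\frac12\int_0^T\{m(1/\lambda)-R(\lambda)\}\,d\lambda . \tag{21}$$

The endpoints satisfy

$$P_*(T,0)-\tfrac12\log(2\pi eT)\to0,\qquad P_*(0,T)\to h(0)\qquad(T\to\infty). \tag{22}$$

The first limit follows from $s\le v$ and $r\le1/T$. For the second, note that $s\le1/T$, so $h(s)\to h(0)$ and, by (19), $sr=s/a(s)\to0$. Since $m(t)/t$ is nonincreasing, for $T\ge1$ we have $m(1)/(r+T)\le R(T)\le s$. Hence $r/(r+T)\le sr/m(1)\to0$, and

$$0\le\iota(r+T)-\iota(T)\le r/(2T)\to0.$$

The right side of (10) is $I_*=P_*(0,0)-h(0)$.

*Step 2: Upper bound on the information.* For $u>0$, let $X^u=X+\sqrt uG$. Apply the two steps of Section D to $X^u$, with nearly optimal functions. This produces statistics $C$ of $X^u$ such that $C-L\in\mathbb R\Gamma+\mathcal C$ has a variance $s$ arbitrarily close to $s(u,0)$.

Let $\psi$ be Lipschitz with $\mathbb E\psi(\zeta_{s+u})=0$. By (F1) and Lemma 2,

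$$\begin{aligned}\mathcal J(X^u)&\ge2u^{-1/2}\,\mathbb E\langle G,\psi(X^u-C)\rangle-\mathbb E\|\psi(X^u-C)\|^2\\&\to2\,\mathbb E\psi'(\zeta_{s+u})-\operatorname{Var}\psi(\zeta_{s+u}).\end{aligned}$$

Therefore $\liminf_n\mathcal J(X^u)\ge J(s(u,0)+u)$.

By (F2) and the maximum entropy property of the normal law, the entropy of $X$ per entry is at most

$$\tfrac12\log\{2\pi e(\|L\|^2+\sigma^2+T)\}-\tfrac12\int_0^T\mathcal J(X^u)\,du .$$

This entropy equals $I(L;X)/(np)+h(0)$. Fatou's lemma, (20) and (22) now give

$$\limsup_n I(L;X)/(np)\le I_* . \tag{23}$$

*Step 3: Lower bound on the information.* For $\lambda>0$, let $V_\lambda=L+\lambda^{-1/2}G$. Let $R_n(\lambda)$ be the Bayes risk given $(X,V_\lambda)$, and let $R_n(0)$ be the Bayes risk given $X$. We insert $V_\lambda$ into the iteration at two places.

After an entrywise step, $Y-L\in\mathcal B$ has some variance $t$ and is orthogonal to $\Gamma$ and $G$. Replace $Y$ by $t_\lambda(Y/t+\lambda V_\lambda)$. The new error lies in $\mathcal B$, is orthogonal to $\Gamma$, and has variance $t_\lambda$. So the spectral step applies.

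After that step, $C-L\in\mathbb R\Gamma+\mathcal C$ has some variance $s'$ and is orthogonal to $G$. Replace $C$ by $(C/s'+\lambda V_\lambda)/(1/s'+\lambda)$. The new error lies in $\mathbb R\Gamma+\mathbb RG+\mathcal C$ and has variance $(1/s'+\lambda)^{-1}$. So the entrywise step applies again.

With nearly optimal functions, these variances follow $\Theta$ with $u=0$ as closely as desired. By (17),

$$\limsup_nR_n(\lambda)\le R(\lambda). \tag{24}$$

The unmodified iteration gives (24) for $\lambda=0$.

The matrices $X$ and $V_T$ are conditionally independent given $L$. The data processing inequality, the chain rule and (F2) give

$$\frac{I(L;X)}{np}\ge\frac{I(V_T;X)}{np}=\frac{I(V_T;L)-I(V_T;L\mid X)}{np}=\frac12\int_0^T\{m_n(1/\lambda)-R_n(\lambda)\}\,d\lambda, \tag{25}$$

where $m_n(t)\to m(t)$ is the risk in Proposition 1(b). The integrands are uniformly bounded. Thus (24), (21) and (22) imply $\liminf_nI(L;X)/(np)\ge I_*$. Together with (23), this proves (10).

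*Step 4: The risk.* Suppose that $R_n(0)\le R(0)-2\varepsilon$ along a subsequence, for some $\varepsilon>0$. Choose $\delta>0$ such that $R(\lambda)\ge R(0)-\varepsilon$ on $[0,\delta]$. Side information cannot increase the Bayes risk, so $R_n(\lambda)\le R(\lambda)-\varepsilon$ on this interval. Using this bound in (25), and (24) for $\lambda>\delta$, we obtain

$$\liminf I(L;X)/(np)\ge I_*+\varepsilon\delta/2$$

along the subsequence. This contradicts (23). Together with (24), it follows that $R_n(0)\to m(t_*)$, which equals $s_*t_*/(s_*+t_*)$ by (6). ∎

### F. Proof of Proposition 2

Suppose that $\zeta$ is log-concave. Its density is bounded and its variance is finite, so its entropy is finite. Put $\lambda=1/s$ and $S=\operatorname{Var}(\zeta\mid\zeta_s)$. The conditional density is $\lambda$-strongly log-concave, so $0<S\le1/\lambda$ by the Brascamp–Lieb inequality. By (F1), $sJ(s)=1-\lambda\mathbb ES$. Moreover, $d\,\mathbb ES/d\lambda=-\mathbb ES^2$ (Guo et al. 2011). Hence

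$$\frac d{d\lambda}(\lambda\mathbb ES)=\mathbb E\{S(1-\lambda S)\}\ge0 .$$

Equality would force $\lambda S=1$ almost surely, and so $J(s)=0$, which is impossible. Thus $sJ(s)$ is strictly increasing.

Suppose that $\zeta$ is self-decomposable. It has a unimodal density, and its Lévy density is $k(x)/|x|$ with $k$ nonincreasing in $|x|$ on each half-line (Sato 1999, Corollary 15.11 and Theorems 27.13 and 53.1). Either it has a Gaussian component, or $k$ is bounded below on an interval adjacent to $0$. In both cases, its characteristic function is $O(|u|^{-\delta})$ for some $\delta\in(0,1)$.

By Esseen's concentration inequality, every interval of length $x$ then has probability $O(x^\delta)$. By unimodality, the density is $O(|x-x_0|^{\delta-1})$, where $x_0$ is a mode. Together with the finite variance, this shows that the entropy is finite.

Finally, $sJ(s)$ is the Fisher information of $\zeta/\sqrt s+N$. For $s<s'$, this variable has the law of $A+A'$, where $A=\zeta/\sqrt{s'}+N$ and $A'$ is independent of $A$ and nondegenerate. The score of $A+A'$ is the conditional expectation of the score of $A$, so $sJ(s)\le s'J(s')$.

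If equality held, the score of $A$ would be a function of $A+A'$, and hence periodic. The density $q$ of $A$ would then have $q(x+c)/q(x)$ constant for some $c\ne0$, contradicting integrability. ∎
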